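# Crossing-based Reweighting of Particles (CROP): Importance Weights for Markov Chains That Have Not Mixed

Claude

*Autonomous unpublished manuscript*

## Abstract

The particles that Markov Chain Monte Carlo (MCMC) produces on a discrete space are usually weighted by their visit frequencies or by their scores (unnormalized target probabilities). The first rule needs the chain to mix between modes. The second needs it to visit most of the target's mass.

We prove that neither is necessary. Suppose that independent runs start from an unknown distribution that covers the target, and that each stretch of each run is crossed by polylogarithmically many other runs. Then a linear-time reweighting attains, up to logarithmic factors, the error bound of importance sampling with a *known* starting distribution. This holds for every chain that leaves the target invariant, even a reducible or non-reversible one, and requires no new score evaluations.

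For a covering start, a target with $K$ effective states and a bounded number of modes, and a chain that mixes within each mode in $\tau$ steps, accuracy $\epsilon$ costs $\tilde O(\tau\sqrt K/\epsilon)$ steps when $K\ge\epsilon^{-2}$, however high the barriers are. Up to logarithmic factors, no adaptive black-box algorithm does better.

## 1 Introduction

Discrete targets, such as spin systems and posteriors over variable subsets or graphs, have exponentially many states and often several modes. A common strategy is to launch many MCMC runs from dispersed starting points. Each run explores a region, but the share of runs in that region reflects the initialization rather than the target.

Afshar, Francis and Cripps (2024) point out that the sampler has already computed the score of every particle. They prove that weights proportional to these scores (OPAD) minimize the KL divergence from the target. The minimum is the negative logarithm of the visited mass, so it is small only after most of the mass has been visited.

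Both weightings can fail on the same problem. Take two separated modes, with $K$ and $2K$ states of equal score, and start half of the runs in each. Visit frequencies give the modes equal weight forever. So does OPAD, approximately, until a constant fraction of all states has been seen. This leads to the problem studied here:

*Given runs that have not mixed, whose starting distribution is unknown, and which have visited a vanishing fraction of the target's mass, can the recorded scores be turned into correct weights?*

The answer is the same for every Markov chain:

*They can, provided that the starting distribution covers the target and the runs cross one another often enough.*

Consider the set of states that one run visits during a stretch of time. Its total score is known exactly, and the other runs show how much weight is currently placed on it. CROP adjusts the weight of the run by the difference. The difficulty is that the run may pass through regions that need very different corrections. We show that a damped correction nevertheless contracts the error, at a rate that does not depend on the chain. Crossings begin at the birthday scale, which is $\sqrt K$ in the example above.

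Earlier work comes close in several directions.

- **Scores and collisions.** Clyde and Ghosh (2012) analyze the bias of score-proportional weights and propose a Horvitz–Thompson correction. George and McCulloch (1997) estimate the normalization constant by dividing the score of a set by its visit frequency. CROP uses their ratio locally. Bressan et al. (2018), Ben-Hamou et al. (2018) and Beretta and Tětek (2022) obtain birthday-scale guarantees for normalization constants, but require global mixing or exact samples.
- **Reweighting unmixed output.** Monmarché (2026) clusters the samples and estimates a density in each cluster. His Monte Carlo rate is proved for known component densities. Russo et al. (2020) and Kania et al. (2024) reweight trajectories iteratively, using observed transitions between regions. Azaïs et al. (2018) divide by a Euclidean kernel density estimate along an ergodic chain.
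- **Sampling with only local mixing.** Koehler et al. (2024) initialize at samples from the target. Lee and Santana-Gijzen (2025) obtain polynomial time from warm starts by simulating tilted targets, under assumptions on those tilts.

CROP needs no clusters, metric, exact samples, auxiliary targets or transitions between modes.

## 2 Crossing-based Reweighting of Particles (CROP)

Let $\pi^*=\pi/Z$ be a target with countable support $\mathcal X$, score function $\pi$ and unknown normalization constant $Z$. Let $P$ be any Markov kernel with $\pi^*P=\pi^*$. We observe independent runs of $P$ and the scores of their states. The runs start, after any burn-in, from an unknown distribution $\mu$. We assume that $\mu$ *covers* the target, meaning that $\mu\ge a\pi^*$ for some $a>0$, and put

$$V:=\sum_x\frac{\pi^*(x)^2}{\mu(x)}\in[1,1/a].$$

If $\pi^*/\mu$ were known, importance sampling with $n$ runs would estimate $\pi^*(f)$, for $|f|\le1$, with mean squared error at most $V/n$. For $f=1$ its error would be exactly $(V-1)/n$. This is our benchmark.

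**Stages.** Fix integers $\ell,m\ge1$. We cut each run into stages, and each stage into $m$ phases, using independent coins. A *stage* started at $y$ is a path $\omega_0,\dots,\omega_\zeta$ in $\mathcal X\times\{1,\dots,m\}$ with $\omega_0=(y,1)$. From $(x,i)$, with probability $1-1/\ell$, it moves to $(x',i)$ where $x'\sim P(x,\cdot)$. Otherwise it moves to $(x,i+1)$, or ends if $i=m$. Its last state starts the next stage. The coins only label an ordinary MCMC trajectory.

For stage $j=0,1,\dots$ we use the following notation:

- $Y_j\in\mathcal X$ is the starting state, and $\mu_j$ is its law.
- $S_j=\{\omega_0,\dots,\omega_\zeta\}$ is the *footprint*.
- $N_j(A)$ is the number of visits to $A$, and $M_j(A)=\mathbb EN_j(A)$. For a function $\psi$, $N_j(\psi)=\sum_t\psi(\omega_t)$.

Let $G(z,A)$ be the expected number of visits to $A$, starting at $z$, until the stage ends. Write $\nu G(A)=\sum_y\nu(y)G((y,1),A)$ and $\pi(A)=\sum_{(x,i)\in A}\pi(x)$. A phase contains $\ell$ points on average, so invariance gives

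$$M_j=\mu_jG,\qquad \pi G(A)=\ell\pi(A),\qquad \mu_j\ge a\pi^*.\tag{1}$$

**Algorithm 1 (CROP).** *Input:* a step size $\delta$, a pilot group, and groups $0,\dots,J$. Each group has $n$ runs of $J$ stages.

1. Give every run the weight $u_0=0$.
2. For $j=0,\dots,J-1$, form
$$\hat M_j=\frac1n\sum_{\text{pilot}}N_j,\qquad \hat W_j=\frac1n\sum_{\text{group }j}u_jN_j,$$
and update each run in groups $j+1,\dots,J$ using its own footprint:
$$u_{j+1}=u_j+\delta\,\frac{\ell\pi(S_j)-\hat W_j(S_j)}{\hat M_j(S_j)}.\tag{2}$$
Leave the weight unchanged if the denominator is zero.
3. Return the weighted particles $\hat\pi(f)=\frac1n\sum_{\text{group }J}u_Jf(Y_J)$.

Thus $\hat\pi(1)$ estimates $Z$, and $\hat\pi(f)/\hat\pi(1)$ estimates $\pi^*(f)$. With hash tables, the running time is linear in the total length of the runs.

**Definition.** For a finite nonempty set $S$, let

$$\gamma(S)=\max_{z\in S}G(z,S),\qquad \kappa_j(S)=M_j(S)/\gamma(S).$$

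We call $S$ *$H$-crossed* at stage $j$ if $n\kappa_j(S)\ge H$. We write $\beta_H$ for the probability that some footprint of some run is not $H$-crossed at its stage.

By the strong Markov property, a run enters $S$ during stage $j$ with probability at least $\kappa_j(S)$. So $n\kappa_j(S)$ is a conservative count of the runs in a group that cross $S$.

For a bounded function $e$ on $\mathcal X$, define

$$\Lambda_je(S)=\frac{(e\mu_j)G(S)}{M_j(S)}.$$

The true importance weights $w_j=\pi/\mu_j$ satisfy, by invariance,

$$\Lambda_jw_j(S)=\frac{\ell\pi(S)}{M_j(S)},\qquad \mathbb E[w_j(Y_j)\mid Y_{j+1}]=w_{j+1}(Y_{j+1}).\tag{3}$$

We need three propositions, all proved in Appendix A. The first is the reason that no mixing assumption appears.

**Proposition 1 (Universal contraction).**

1. For bounded $e$, there is a martingale $(R_t)_{t\ge0}$, with initial $\sigma$-field $\sigma(Y_{j+1})$ and final value $R_\infty=e(Y_j)$, such that $\min_tR_t\le\Lambda_je(S_j)\le\max_tR_t$.
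2. Let $p\ge2$, $p'=p/(p-1)$ and $0<\delta\le1/(9p^3)$. Let $\theta$ map footprints into $[1/2,2]$. Then the linear operator
$$Te(y)=\mathbb E\big[e(Y_j)-\delta\,\theta(S_j)\Lambda_je(S_j)\,\big|\,Y_{j+1}=y\big]$$
has norm at most $1-\delta/4$ from $L^s(\mu_j)$ to $L^s(\mu_{j+1})$, for $s\in\{p',2,\infty\}$.

**Proposition 2 (Energy bound).** Let $\Phi\ge0$ be a function of stage $j$, and let $\psi(z)=\mathbb E[\Phi\,\mathbf 1\{z\in S_j\}/M_j(S_j)]$. Then $\|N_j(\psi)\|_p\le p^2\|\Phi\|_p$ for every $p\ge2$.

**Proposition 3 (Concentration).** Let each of $n$ independent runs carry a weight $u$, given by a fixed function of its stages before $j$, with $|u|\le B$. Fix a set $S$ that is $H$-crossed at stage $j$, and put

$$\xi=\frac{\frac1n\sum uN_j(S)-\mathbb E[uN_j(S)]}{M_j(S)},\qquad v(y)=\mathbb E[u^2\mid Y_j=y].$$

Then $\mathbb E\xi^2\le\frac2H\Lambda_jv(S)$. Moreover, $\Pr(|\xi|>tB)\le2e^{-H\sigma t/6}$ whenever $0<\sigma\le1$ and $t\ge\sigma$.

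**Theorem 1 (Main Theorem).** Let $n\ge2$ and $p\ge\max\{2,\log(1/a)\}$ be integers, and set

$$L=p+\lceil\log n\rceil,\qquad \delta=\frac1{5p^4},\qquad J=\frac{2L}\delta,\qquad H=10^6L^3.$$

For every $P$, $\ell$ and $m$, there is an event $\mathcal G$ with $\Pr(\mathcal G^c)\le\beta_H+1/n$ such that, for every $f:\mathcal X\to[-1,1]$,

$$\mathbb E\left[\Big(\frac{\hat\pi(f)}Z-\pi^*(f)\Big)^2\mathbf 1_{\mathcal G}\right]\le\frac{CV}n,$$

where $C$ is an absolute constant.

Each update (2) may rest on only polylogarithmically many crossings, so individual weights are noisy. The theorem says that their aggregate is still accurate to order $n^{-1/2}$.

*Proof.* The weights scale with the scores, so we may take $Z=1$. Put

$$\rho=1-\delta/4,\qquad B=16/a,\qquad \sigma=1/(72L).$$

Then $L\ge3$, $\log B\le2L$ and $H\sigma^2/6\ge32L$.

**Step 1: a clipped process.** We analyze modified weights, still denoted $u_j$, and show in Step 2 that they usually equal the actual ones. Let $\mathcal H_j$ be generated by the pilot and groups $0,\dots,j-1$. The weight $u_j$ of a run will be a function of $\mathcal H_j$ and of that run's stages before $j$. It is therefore also defined for a fresh independent run. Write $\mathbb E_*$ for expectation over the fresh run alone.

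Let $W_j=\mathbb E_*[u_jN_j]$, and let $\theta_j(S)$ be $M_j(S)/\hat M_j(S)$ clipped to $[1/2,2]$. Define

$$e_j(y)=\mathbb E_*[u_j\mid Y_j=y]-w_j(y),\qquad \xi_j(S)=\frac{\hat W_j(S)-W_j(S)}{M_j(S)}\,\mathbf 1\{n\kappa_j(S)\ge H\}.$$

Let $\bar\xi_j$ be $\xi_j$ clipped to $[-\sigma B,\sigma B]$. The modified recursion starts at $u_0=0$ and is

$$u_{j+1}=u_j-\delta\,\theta_j(S_j)\big(\Lambda_je_j(S_j)+\bar\xi_j(S_j)\big).\tag{4}$$

By (1) and the Markov property, $\Lambda_je_j(S)=(W_j(S)-\ell\pi(S))/M_j(S)$. Hence (4) equals (2) when $S_j$ is $H$-crossed and nothing is clipped.

Let $T_j$ be the operator of Proposition 1 with $\theta=\theta_j$. It depends on the data only through the pilot. Conditioning (4) on $Y_{j+1}$ and using (3) gives

$$e_{j+1}=T_je_j-\delta\,\mathbb E_*[\theta_j(S_j)\bar\xi_j(S_j)\mid Y_{j+1}=\cdot\,].\tag{5}$$

**Step 2: the weights are bounded.** Since $\|e_0\|_\infty\le1/a$, equation (5) and Proposition 1 give $\|e_j\|_\infty\le\rho^j/a+8\sigma B$. Summing (4),

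$$|u_j|\le2\delta\sum_{i<j}\big(\|e_i\|_\infty+\sigma B\big)\le8/a+18\delta J\sigma B=B.$$

Let $\mathcal G$ be the event that, at every update of every run, the footprint $S_j$ is $H$-crossed,

$$|\hat M_j(S_j)/M_j(S_j)-1|\le\sigma,\qquad\text{and}\qquad|\xi_j(S_j)|\le\sigma B.$$

On $\mathcal G$, the modified and actual weights agree, by induction on $j$.

A run updated at stage $j$ is independent of the pilot and of groups $0,\dots,j$. Apply Proposition 3 to the pilot with unit weights, and to group $j$ given $\mathcal H_j$. There are at most $nJ^2$ updates, and $J\le10L^5$, so

$$\Pr(\mathcal G^c)\le\beta_H+4nJ^2e^{-32L}\le\beta_H+1/n.$$

It remains to bound the mean squared error of the modified process.

**Step 3: the weights have second moment $O(V)$.** Let $\|\cdot\|$ be the $L^2$ norm over both the data and the fresh run. Put $U=\max_j\|u_j\|$ and $\Xi=\max_j\|\xi_j(S_j)\|$.

Let $v_j(y)=\mathbb E_*[u_j^2\mid Y_j=y]\le B^2$. Proposition 1(1) and Doob's maximal inequality give

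$$\mathbb E_*\Lambda_jv_j(S_j)\le1+\int_1^{B^2}\frac{\mathbb E_*u_j^2}t\,dt\le1+4L\,\mathbb E_*u_j^2.$$

By Proposition 3, it follows that $\Xi\le\sqrt{8L/H}\,(1+U)$.

Next, (5) gives $\|e_j(Y_j)\|\le\rho^j\sqrt V+8\Xi$, and Doob's $L^2$ inequality gives $\|\Lambda_je_j(S_j)\|\le2\|e_j(Y_j)\|$. Summing (4),

$$U\le2\delta\sum_{j<J}\big(2\rho^j\sqrt V+17\Xi\big)\le16\sqrt V+68L\,\Xi\le16\sqrt V+\tfrac12(1+U).$$

Therefore $U\le33\sqrt V$.

**Step 4: the errors average out.** Given $\mathcal H_J$, the estimate $\hat\pi(f)$ is an average of $n$ independent terms. Its expected conditional variance is at most $U^2/n$. Its conditional bias is $\mu_J(e_Jf)$, which we now bound.

Set $\phi_J=f$ and $\phi_j=T_j^*\phi_{j+1}$, where $T_j^*$ is the adjoint. The $L^{p'}$ contraction gives $\|\phi_j\|_{L^p(\mu_j)}\le\rho^{J-j}$. Hence $\Phi_j=\theta_j(S_j)\phi_{j+1}(Y_{j+1})$ satisfies

$$(\mathbb E_*|\Phi_j|^p)^{1/p}\le2\rho^{J-j-1}.\tag{6}$$

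Put $\Delta_j=\mathbb E_*[\Phi_j\xi_j(S_j)]$. Unrolling (5),

$$\mu_J(e_Jf)=\mu_0(e_0\phi_0)+\delta\sum_{j<J}\mathbb E_*\big[\Phi_j\,(\xi_j-\bar\xi_j)(S_j)\big]-\delta\sum_{j<J}\Delta_j.\tag{7}$$

The first term is at most $\rho^J\sqrt V\le e^{-L/2}\sqrt V\le\sqrt{V/n}$ in absolute value.

For the second term, the tail bound in Proposition 3 gives

$$\|(\xi_j-\bar\xi_j)(S_j)\|^2\le B^2\int_0^\infty4t\,e^{-H\sigma(\sigma+t)/6}\,dt\le4B^2e^{-32L}.$$

By (6), the second term therefore has norm at most $16Be^{-16L}\le n^{-1/2}$.

For the third term, define

$$\psi_j(z)=\mathbb E_*\big[\Phi_j\,\mathbf 1\{z\in S_j,\ n\kappa_j(S_j)\ge H\}/M_j(S_j)\big].$$

This function depends only on the pilot, and $\Delta_j=\hat W_j(\psi_j)-W_j(\psi_j)$. Given $\mathcal H_j$, the variable $\Delta_j$ is thus a centered average of $n$ independent copies of $u_jN_j(\psi_j)$. In particular, the $\Delta_j$ are martingale differences. By Hölder's inequality, Proposition 2 applied to $|\Phi_j|$, and (6),

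$$\mathbb E[\Delta_j^2\mid\mathcal H_j]\le\frac1n\mathbb E_*\big[u_j^2N_j(|\psi_j|)^2\big]\le\frac1nB^{4/p}\,(\mathbb E_*u_j^2)^{1-2/p}\;4p^4\rho^{2(J-j-1)}.$$

Our choice of $p$ gives $B^{4/p}\le256e^4$. Jensen's inequality and Step 3 give $\mathbb E(\mathbb E_*u_j^2)^{1-2/p}\le33^2V$. The third term of (7) therefore has second moment $O(\delta p^4V/n)=O(V/n)$. $\square$

### 2.1 CROP+

The weights of CROP can be negative. If a sample from the target is wanted, a one-step variant gives nonnegative weights, with a worse dependence on the accuracy.

CROP+ uses a pilot group and one output group, each with $n$ runs of $J$ stages. It draws one $j$ uniformly from $\{0,\dots,J-1\}$. It then gives the particle $Y_{j+1}$ of each output run the weight

$$u=\ell\pi(S_j)/\hat M_j(S_j),$$

or zero if the denominator vanishes. Let $\hat P$ be the normalized particle distribution, chosen arbitrarily if all weights vanish. Single-state footprints ($\ell=m=1$), with the output group serving as its own pilot, give exactly the OPAD weights.

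**Theorem 2.** Let $0<\epsilon\le1/2$, $n,J\ge V/\epsilon^2$ and $H=6\epsilon^{-2}\log(2n/\epsilon)$. Then

$$\mathbb E|\hat P(A)-\pi^*(A)|\le15\epsilon+\beta_H\qquad\text{for all }A\subseteq\mathcal X.$$

In particular, the law of a particle drawn from $\hat P$ is within $15\epsilon+\beta_H$ of $\pi^*$ in total variation.

*Proof.* Take $Z=1$, and write $w=w_{j+1}(Y_{j+1})$ and $\tilde w=\ell\pi(S_j)/M_j(S_j)$. For fixed $j$, equation (3), Proposition 1(1) and Doob's inequality give

$$\mathbb E(\tilde w-w)^2\le4\big(\mathbb Ew_j(Y_j)^2-\mathbb Ew_{j+1}(Y_{j+1})^2\big).$$

The right side telescopes. For uniform $j$ we obtain $\mathbb E|\tilde w-w|\le2\sqrt{V/J}\le2\epsilon$.

By Proposition 3, outside an event of probability at most $\beta_H+\epsilon$, every output run has $|\hat M_j(S_j)/M_j(S_j)-1|\le\epsilon$. In that case $|u-w|\le2|\tilde w-w|+2\epsilon w$, and this bound has mean at most $6\epsilon$.

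Importance sampling with the weights $w$ has mean absolute error at most $\sqrt{V/n}\le\epsilon$. Hence, off the exceptional event, the unnormalized estimates of $\pi^*(A)$ and of $1$ each contribute mean error at most $7\epsilon$. The error after normalization is at most the sum of these two errors. $\square$

## 3 Multimodal MCMC and CROP

We now bound the simulation needed to produce crossings. Say that $(\pi,P,\mu)$ belongs to $\mathcal C(\tau,k,K,a)$ if $\mu\ge a\pi^*$ and, for every $x$,

$$P^\tau(x,\cdot)\le k\pi^*,\qquad P^\tau\big(x,\{y:\pi^*(y)\ge1/K\}\big)\ge\tfrac12.\tag{8}$$

The first condition says that in $\tau$ steps the chain spreads over a region of mass at least $1/k$. It need never leave that region. The second says that $K$ is an effective number of states.

**Proposition 4.** Suppose that $(\pi,P,\mu)\in\mathcal C(\tau,k,K,a)$ and $\ell=b\tau$, where $b$ is a positive multiple of $4$. Then each footprint satisfies

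$$\frac1{\kappa_j(S_j)}\le\frac{9m}a\Big(k+\frac K{b^2}\Big),$$

except with probability at most $(7/8)^m$.

*Proof.* By invariance, $P^t(x,\cdot)\le k\pi^*$ for all $t\ge\tau$. After its first $\tau+m$ points, a stage has made at least $\tau$ transitions of $P$. Conditioning on the coins, and using (1), we get for every fixed $S$

$$\gamma(S)\le\tau+m+k\ell\pi^*(S),\qquad M_j(S)\ge a\ell\pi^*(S).\tag{9}$$

A phase has at least $\ell$ transitions with probability $(1-1/\ell)^\ell\ge1/4$. In such a phase, inspect the state after $\tau,2\tau,\dots,b\tau$ transitions. Let $D$ be the set of states seen at earlier inspections of that phase. Call an inspection a success if $\pi^*(D)\ge1/(4k)$, or if it finds a state $y\notin D$ with $\pi^*(y)\ge1/K$.

By (8), each inspection succeeds with conditional probability at least $1/4$. The $\mathrm{Binomial}(b,1/4)$ distribution has median $b/4$. So each phase, whatever the past, has probability at least $1/8$ of ensuring that

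$$\pi^*(S_j)\ge\min\{1/(4k),\,b/(4K)\}.$$

In that case (9) and $\tau+m\le2m\tau$ give $a/\kappa_j(S_j)\le k+(8m/b)(k+K/b)$, which implies the claim. $\square$

We charge one unit for each transition, and $\tau$ units for each draw from $\mu$ to account for burn-in.

**Theorem 3.** Let $0<\epsilon<1$ and $d=k+\epsilon^{-2}$. On $\mathcal C(\tau,k,K,a)$, CROP with suitable parameters estimates $\pi^*(f)$ to within $\epsilon$, for any given $|f|\le1$, and $Z$ to relative error $\epsilon$, with probability at least $9/10$. Its expected cost is

$$\tilde O\Big(\frac\tau a\big(d+\sqrt{Kd}\,\big)\Big),$$

where $\tilde O$ hides powers of $\log(2d/a)$ only. For $k\le\epsilon^{-2}\le K$ and constant $a$, this is $\tilde O(\tau\sqrt K/\epsilon)$.

*Proof.* Use the parameters of Theorem 1 with the smallest admissible $p$. Take

$$b=4\lceil\sqrt{K/d}\,\rceil,\qquad \ell=b\tau,\qquad m=8\lceil\log(n^2J(J+2))\rceil=O(L).$$

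There are $nJ(J+2)$ footprints. By Proposition 4, $\beta_H\le1/n$ as soon as $n\ge18mHd/a$.

Since $mH=O(L^4)$ and $V\le1/a$, some $n=\tilde O(d/a)$ satisfies this condition together with $n\ge100$ and $CV/n\le\epsilon^2/1000$. Apply Theorem 1 and Markov's inequality to $f$ and to $1$. With probability at least $9/10$, both errors are at most $\epsilon/4$, and then the ratio $\hat\pi(f)/\hat\pi(1)$ has error at most $\epsilon$. The expected cost is at most $n(J+2)(\tau+Jm\ell)$. $\square$

For Metropolis–Hastings, the hypotheses follow from the usual model of multimodality, in which the target is a mixture of rapidly mixing components. The components may overlap and need not be known. For a proposal $q$, write the Dirichlet form of the lazy Metropolis–Hastings chain with target $\nu$ as

$$\mathcal E_\nu(g)=\tfrac14\sum_{x,y}\min\{\nu(x)q(y|x),\,\nu(y)q(x|y)\}\,(g(x)-g(y))^2.$$

**Corollary 1.** Let $\mathcal X$ be finite and let $P$ be lazy Metropolis–Hastings for $\pi^*$. Suppose that:

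- $\pi^*=\sum_ic_i\pi_i$, where the $\pi_i$ are distributions and $c_i\ge c>0$;
- $\operatorname{Var}_{\pi_i}(g)\le\tau_0\mathcal E_{\pi_i}(g)$ for all $i$ and $g$, where $\tau_0\ge1$;
- the initial law $\nu$ satisfies $\sum_x\min\{\nu(x),\pi_i(x)\}\ge\alpha>0$ for all $i$.

Let $K_0$ be the least size of a set of target mass at least $1-c/8$, and let $\tau=2\lceil\tau_0\log(2/\min_x\pi^*(x))\rceil$. Then CROP attains the accuracy of Theorem 3, and CROP+ samples within $\epsilon$ in total variation, using

$$\tau\sqrt{K_0}\cdot\operatorname{poly}(1/c,1/\alpha,1/\epsilon)$$

transitions in expectation, including burn-in.

Appendix B contains the proof. For comparison, OPAD needs at least $K_0$ distinct particles to bring its KL divergence below $c/8$.

### 3.1 Optimality

A *black-box algorithm* may adaptively request draws from $\mu$ and transitions from any state it has seen, at the costs above. It observes states only through their scores, their values of $f$, and equality tests. CROP is such an algorithm, and it makes no adaptive requests. The next result adapts the standard birthday lower bound for estimating the size of a set (see Bressan et al., 2018; Beretta and Tětek, 2022).

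**Theorem 4.** Let $\epsilon\le1/16$ and $K\ge\epsilon^{-2}$. Suppose that a black-box algorithm estimates $\pi^*(f)$ to within $\epsilon$, with probability at least $2/3$, for every indicator $f$ and every reversible instance in $\mathcal C(\tau,4,K,1/2)$. Then its worst-case expected cost is at least

$$10^{-3}\,\frac{\tau\sqrt K}{\epsilon\log K}.$$

*Proof.* Let $s=\lfloor K/3\rfloor\ge K/4$ and $s'=s+\lceil15\epsilon s\rceil=(1+\eta)s$. Then $15\epsilon\le\eta\le16\epsilon\le1$.

Take $\mathcal X=\mathcal A\sqcup\mathcal B$ with all scores equal to $1$, where $|\mathcal B|=s$ and $|\mathcal A|\in\{s,s'\}$. Let $\mu$ choose a class by a fair coin and then a uniform state in it. With probability $\lambda=\min\{1,(\log K)/\tau\}$, the chain redraws its state uniformly within its class. Otherwise it stays put.

Every state has $\pi^*(y)\ge1/(3s)\ge1/K$, and $P^\tau(x,y)\le1/K+1/s\le4\pi^*(y)$. Also $\mu\ge\pi^*/2$. So both instances belong to the class. Their values of $\pi^*(\mathcal A)$ differ by $\eta/(4+2\eta)>2\epsilon$.

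For $f=\mathbf 1_{\mathcal A}$, the observations differ only through the pattern of repetitions among uniform draws from $\mathcal A$. Put $Q=\lfloor\sqrt s/(100\epsilon)\rfloor\le s/2$. After $i$ distinct states have been seen, the next draw is a repeat with probability $i/s$ or $i/s'$, and a repeat is uniform among the states seen.

For $i\le s/2$, the KL divergence between these two Bernoulli laws is at most their $\chi^2$ divergence, which is at most $2\eta^2i/s$. By the chain rule, the patterns of the first $Q$ draws have KL divergence at most $\eta^2Q^2/s\le0.0256$. By Pinsker's inequality, they can be coupled to agree except with probability $0.12$.

Let $\mathsf c$ be the worst-case expected cost. Since $\lambda\ge1/\tau$, the algorithm uses at most $\lambda\mathsf c$ uniform draws in expectation. Its two executions can therefore be coupled to agree except with probability $0.12+\lambda\mathsf c/(Q+1)$. Correctness forces them to disagree with probability at least $1/3$. Hence $\mathsf c\ge(Q+1)/(5\lambda)$, which gives the claim. $\square$

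For $4\le k\le\epsilon^{-2}\le K$, $\epsilon\le1/16$ and constant $a\le1/2$, Theorems 3 and 4 show that the black-box complexity is $\tau\sqrt K/\epsilon$ up to logarithmic factors. Reweighting ordinary MCMC output attains it.

Some crossing is also necessary on every individual instance. Replace $\mathcal X$ by two disconnected copies with the same scores, and start each run in a random copy. This doubles $Z$ and preserves $a$ and $V$. Under the obvious coupling, the observed scores and equalities are unchanged unless two different runs of the original instance share a state. So an estimator based on these observations cannot find $Z$ within a factor $4/3$, with probability $2/3$ on both instances, unless such a crossing has probability at least $1/3$.

## 4 Conclusion

The scores computed by a sampler can replace mixing between modes. Once the runs cross one another, CROP attains the error bound of importance sampling without knowing the starting distribution or the kernel. For locally mixing chains this happens at the square root of the effective number of states, which is optimal for black-box algorithms.

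The guarantees have limits. CROP cannot recover a mode that the runs never reach. Theorem 1 requires every footprint to be crossed, and the algorithm does not certify that condition. The quantity $\sqrt K$ can still be exponential in the dimension, and Theorem 4 shows that avoiding it requires additional structure. The constants are not optimized, and we do not claim that the dependence on $a$, or on $k>\epsilon^{-2}$, is optimal.

## Appendix A: Proofs of Propositions 1–3

### Proof of Proposition 1

**Part 1.** We read the stage backwards from its end, as in Hunt (1960). Let $R_t$ be the conditional expectation of $e(Y_j)$ given $\omega_\zeta,\dots,\omega_{\zeta-t}$, with a cemetery symbol at negative indices. Since $\omega_\zeta=(Y_{j+1},m)$, the initial $\sigma$-field is $\sigma(Y_{j+1})$. Also $R_t=e(Y_j)$ for $t>\zeta$.

Fix $z_0,\dots,z_t$. Let $\varpi$ be the probability that a path at $z_t$ next visits $z_{t-1},\dots,z_0$ and then ends. Summing over the time of the visit to $z_t$,

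$$\mathbb E\big[e(Y_j)\,\mathbf 1\{\omega_{\zeta-t}=z_t,\dots,\omega_\zeta=z_0\}\big]=(e\mu_j)G(z_t)\,\varpi.$$

Divide by the same identity for $e=1$. For $t\le\zeta$ this gives

$$R_t=g(\omega_{\zeta-t}),\qquad\text{where } g(z)=(e\mu_j)G(z)/M_j(z).$$

Finally, $\Lambda_je(S_j)=\sum_{z\in S_j}M_j(z)g(z)/M_j(S_j)$ is a convex combination of these values.

**Part 2.** Let $D=\sup_t|R_t-R_0|$. By Part 1, $|\Lambda_je(S_j)-R_0|\le D$. Therefore

$$|Te(Y_{j+1})|\le(1-\delta/2)|R_0|+2\delta\,\mathbb E[D\mid Y_{j+1}].\tag{10}$$

The conditional form of Doob's inequality gives $\mathbb E[D^2\mid Y_{j+1}]\le4\operatorname{Var}(R_\infty\mid Y_{j+1})$. By Cauchy–Schwarz,

$$|Te(Y_{j+1})|^2\le\big((1-\delta/2)^2+16\delta^2\big)\,\mathbb E[e(Y_j)^2\mid Y_{j+1}].\tag{11}$$

For $s=p'$, we use the inequality of Ricard and Xu (2016). It states that, for $1<s\le2$ and any conditional expectation $X_0$ of $X\in L^s$,

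$$\|X_0\|_s^2+(s-1)\|X-X_0\|_s^2\le\|X\|_s^2.$$

Doob's inequality gives $\|D\|_{p'}\le p\|R_\infty-R_0\|_{p'}$, and $p'-1\ge1/p$. Applying Cauchy–Schwarz to (10) again,

$$\|Te\|_{p'}^2\le\big((1-\delta/2)^2+4\delta^2p^3\big)\|e\|_{p'}^2.\tag{12}$$

For $\delta\le1/(9p^3)$, the factors in (11) and (12) are at most $1-\delta/2\le(1-\delta/4)^2$. Equation (11) settles $s=2$ and $s=\infty$, and (12) settles $s=p'$. For finite $s$, the bounds extend from bounded functions by density. $\square$

### Proof of Proposition 2

The argument follows the energy method of Fitzsimmons and Salisbury (1989). For every $h\ge0$,

$$\sum_zM_j(z)\psi(z)h(z)=\mathbb E\Big[\Phi\sum_{z\in S_j}\frac{M_j(z)}{M_j(S_j)}h(z)\Big]\le\mathbb E\big[\Phi\max_{t\le\zeta}h(\omega_t)\big].\tag{13}$$

We use only this upper bound, which remains true if $\psi$ is truncated. By monotone convergence, we may therefore assume that $\psi$ is bounded. Then $F=N_j(\psi)$ has all moments.

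Put $F_t=\sum_{i=t}^\zeta\psi(\omega_i)$, and let $h(z)$ be the expectation of $F^{p-1}$ for a path started at $z$. We have

$$F^p=\sum_t(F_t^p-F_{t+1}^p)\le p\sum_t\psi(\omega_t)F_t^{p-1}.$$

The Markov property, (13) and Hölder's inequality give

$$\mathbb EF^p\le p\,\|\Phi\|_p\,\big\|\max_{t\le\zeta}h(\omega_t)\big\|_{p'}.$$

On $\{t\le\zeta\}$, we have $h(\omega_t)\le\mathbb E[F^{p-1}\mid\omega_0,\dots,\omega_t]$. By Doob's inequality, the last norm is at most $p\|F^{p-1}\|_{p'}=p\|F\|_p^{p-1}$. Hence $\|F\|_p\le p^2\|\Phi\|_p$. $\square$

### Proof of Proposition 3

Write $M=M_j(S)$ and $\gamma=\gamma(S)$. Order the visit times and apply the Markov property at each one, as in Kac's moment formula. For every integer $r\ge1$, this gives

$$\mathbb E[N_j(S)^r\mid Y_j=y]\le r!\,G((y,1),S)\,\gamma^{r-1}.$$

Given $Y_j$, the weight $u$ is independent of stage $j$. The case $r=2$ therefore yields

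$$\mathbb E\xi^2\le\frac{2\gamma\,(v\mu_j)G(S)}{nM^2}=\frac{2\Lambda_jv(S)}{n\kappa_j(S)}\le\frac2H\Lambda_jv(S).$$

For the tail bound we use Bernstein's inequality (Boucheron et al., 2013, Section 2.8). If independent $X_i$ satisfy $\sum_i\mathbb E|X_i|^r\le\frac{r!}2v_0c_0^{r-2}$ for all $r\ge2$, then

$$\Pr\Big(\Big|\sum_i(X_i-\mathbb EX_i)\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2(v_0+c_0x)}\Big).$$

Apply it to the $n$ copies of $uN_j(S)$, with $v_0=2nB^2M\gamma$, $c_0=B\gamma$ and $x=ntBM$. The exponent has absolute value $n\kappa_j(S)t^2/(4+2t)$, which is at least $H\sigma t/6$. $\square$

## Appendix B: Proof of Corollary 1

Norms and inner products are in $L^2(\pi^*)$. The lazy kernel $P$ is self-adjoint, with spectrum in $[0,1]$. A minimum of sums is at least the sum of the minima, so, as in Madras and Randall (2002),

$$\tau_0\mathcal E_{\pi^*}(g)\ge\tau_0\sum_ic_i\mathcal E_{\pi_i}(g)\ge\sum_ic_i\operatorname{Var}_{\pi_i}(g).\tag{14}$$

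We verify the hypotheses of Theorem 3 with $k=2/c$, $K=8K_0/c$ and $a=\alpha^2/4$.

**Spreading.** Let $g\ge0$ with $\pi^*(g)=1$. Then $\sum_ic_i\pi_i(g)^2\le1/c$. By (14),

$$\|Pg\|^2\le\|g\|^2-\mathcal E_{\pi^*}(g)\le\|g\|^2-\tau_0^{-1}\big(\|g\|^2-1/c\big).$$

Iterating from $g_x=\mathbf 1_x/\pi^*(x)$ gives $\|P^{\tau/2}g_x\|^2\le1/c+1\le k$. Hence

$$P^\tau(x,y)/\pi^*(y)=\langle P^{\tau/2}g_x,P^{\tau/2}g_y\rangle\le k.$$

The states with $\pi^*(y)<1/K$ have total mass at most $c/8+K_0/K=1/(2k)$. Both parts of (8) follow.

**Coverage.** Let $r_t=\nu P^t/\pi^*=P^tr_0$, and let $h_i=\min\{\nu,\pi_i\}/\pi^*$. The operator $P^t$ is positive semidefinite and fixes constants, so

$$\pi_i(r_t)\ge\langle h_i,P^th_i\rangle\ge\pi^*(h_i)^2\ge\alpha^2.$$

By spreading, $\|r_\tau\|^2\le k$. Since $(1-\lambda)\lambda^{2t}\le1/t$ on $[0,1]$, we get $\mathcal E_{\pi^*}(r_{\tau+t})\le k/t$. Take $t=\lceil8\tau_0k^2/\alpha^4\rceil$. Chebyshev's inequality in each component, together with (14), gives

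$$\pi^*\{r_{\tau+t}<\alpha^2/2\}\le\frac{4\tau_0k}{\alpha^4t}\le\frac1{2k}.$$

Using spreading once more, $r_{2\tau+t}=P^\tau r_{\tau+t}\ge\alpha^2/4$ everywhere.

After a burn-in of $2\tau+t$ steps, the instance therefore lies in $\mathcal C(\tau,k,K,a)$, and Theorem 3 gives the claim for CROP.

For CROP+, apply Theorem 2 with accuracy $\epsilon/16$, and Proposition 4 with $b=4\lceil\sqrt K\rceil$ and $m=8\lceil\log(32nJ/\epsilon)\rceil$. Then $\beta_H\le\epsilon/16$ whenever $n\ge9mH(k+1)/a$. This condition and those of Theorem 2 can be met with $n$ and $J$ polynomial in $k$, $1/a$ and $1/\epsilon$. $\square$
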